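# The exact stepsize threshold of the projected proximal gradient trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected proximal gradient solver of Dao, Phan and Roberts runs up to $N$ proximal gradient iterations on a nonsmooth trust-region model, stops early if it moves beyond $\mu$ times the radius, and then projects once onto the trust region. We determine exactly how much of the model decrease this projection can destroy. This gives a stepsize threshold below which the trust-region method is globally convergent, and above which it can fail even when every step decreases the model. In units of the inverse Hessian norm, the threshold is asymptotic to $2\mu/((\mu-1)N)$ for $\mu>1$ and to $2N^{-1/3}$ for $\mu=1$. The existing analysis requires a stepsize of order $N^{-2}$. Both of our orders are already sharp for $\ell_1$ regularization.

## 1. Introduction

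This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\tag{1}$$

with $f$ smooth and possibly nonconvex, and $h$ convex with a computable proximity operator. At a point $x\in\operatorname{dom}h$, a trust-region method for (1) approximately solves

$$\min_{\|p\|\le\Delta}\ m(p):=f(x)+g^\top p+\tfrac12p^\top Hp+h(x+p),\tag{2}$$

where $g=\nabla f(x)$ and $H$ is symmetric.

Handling $h$ and the ball together is usually much harder than handling either alone. The *projected proximal gradient* (PPG) solver of Dao, Phan and Roberts [DPR25] separates them. It applies the proximal gradient method to $m$ without the constraint, and scales the last iterate back into the ball.

The inner iterations decrease $m$, but the scaling moves along a chord that they never visited. If they have followed a curved valley, this chord can cross a ridge. We ask how much descent the single projection can undo, and for which stepsizes the outer method survives the loss.

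### 1.1. Existing Works

Baraldi and Kouri [BK23] proved global convergence of a trust-region method for (1) under a Cauchy-type decrease condition. Complexity bounds allowing unbounded model Hessians were added in [DPR25]. The subproblem solvers in [ABO22, BK25] keep their iterates inside the trust region, so our question does not arise for them. A final projection also appears in [KSD10], for convex problems, and in [OM21], for a semismooth Newton step.

Sharp guarantees for inexact solvers are known for convex models. Yuan [Yua00] showed that truncated conjugate gradients attain half of the optimal decrease of a strictly convex quadratic. Wei, Zhu and Xia [WZX26] recently showed that every projected gradient iterate for a smooth convex problem attains the sharp fraction $0.839\ldots$ of the best decrease available at its own distance from the start. They reach a prescribed radius by shortening the last step. These results do not cover negative curvature, which causes the loss studied here.

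The closest work is [DPR25, Section 4], which proves sufficient decrease for PPG with stepsizes $\gamma$ of order $1/(N^2\|H\|)$. Its decrease constant is also of order $N^{-2}$. The total stepsize $N\gamma$ covered by this theory therefore tends to zero as the inner budget grows. The experiments in [DPR25] instead start from a stepsize independent of $N$, and reduce it only if an inner iterate or the final step fails to decrease the model. We know of no earlier result showing that any dependence on $N$ is necessary.

### 1.2. Contributions

Our first result identifies the worst-case loss from the projection. Suppose $\gamma\|H\|\le1$ and $\gamma H\succeq-\tau I$, where $\tau\in[0,1]$. If PPG scales its last iterate $s_n$ by $\alpha$, then

$$m(0)-m(\alpha s_n)\ge\bigl(1-\Theta_N(\tau,\mu)\bigr)\,\alpha\,\bigl(m(0)-m(s_n)\bigr).$$

Here $\Theta_N$ is the maximum of an explicit function of one variable. It is the best possible constant for every $N\ge2$, $\tau\in(0,1]$ and $\mu\ge1$ (Theorems 3.4 and 3.5).

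Our second result shows that $\Theta_N=1$ is the threshold for global convergence (Theorem 4.4). Below it, the known complexity bounds apply, and suitable stepsizes make them independent of $N$. Above it, with the usual radius update, the method can remain uniformly nonstationary. This happens with exact Hessians and with every inner iterate and every step decreasing the model.

Finally, we locate the threshold $\tau_N$. Uniformly in $\mu\ge1$,

$$N\tau_N\left(\tau_N^2+4\Bigl(1-\frac1\mu\Bigr)\right)=8+O(N^{-1/3})\tag{3}$$

(Corollary 4.7). Up to an absolute constant, the same law determines when PPG can increase a model with $h=\|\cdot\|_1$ (Theorem 5.2).

### 1.3. Organization and Notation

Section 2 recalls the algorithms. Section 3 computes the loss from the projection, and Section 4 derives the convergence threshold. Section 5 treats $\ell_1$ regularization.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_A:=(v^\top Av)^{1/2}$. The vector of ones is $\mathbf 1$. We set

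$$\nu:=1-1/\mu\in[0,1),\qquad D(p):=m(0)-m(p).$$

## 2. Preliminaries

**Assumption 2.1.** The gradient of $f$ is Lipschitz continuous, $h$ is proper, lower semicontinuous and convex, and $F$ is bounded below.

Stationarity is measured by
$$\pi(x,\gamma):=\gamma^{-1}\|\operatorname{Prox}_{\gamma h}(x-\gamma\nabla f(x))-x\|.$$

**Proposition 2.2.** *The map $\operatorname{Prox}_{\gamma h}$ is nonexpansive, and $u=\operatorname{Prox}_{\gamma h}(y)$ if and only if $y-u\in\gamma\partial h(u)$. The function $\gamma\mapsto\pi(x,\gamma)$ is nonincreasing.*

*Proof.* See [Bec17, Theorems 6.39, 6.42 and 10.9]. ∎

We study the following two algorithms from [DPR25].

> **Algorithm 1 (trust-region method).** Choose $x_0\in\operatorname{dom}h$, $\Delta_0>0$, $\eta\in(0,1)$ and $0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$. For $k=0,1,\dots$:
>
> 1. Form the model $m_k$ in (2) at $x_k$ with Hessian $H_k$, and compute a step $p_k$ with $\|p_k\|\le\Delta_k$.
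> 2. Set $\rho_k=(F(x_k)-F(x_k+p_k))/(m_k(0)-m_k(p_k))$.
> 3. If $\rho_k\ge\eta$, set $x_{k+1}=x_k+p_k$ and $\Delta_{k+1}=\gamma_{\rm inc}\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.

> **Algorithm 2 (PPG).** Choose $\gamma>0$, $N\ge1$ and $\mu\ge1$. Starting from $s_0=0$, compute
> $$s_i=\operatorname{Prox}_{\gamma h}\bigl(x+s_{i-1}-\gamma(g+Hs_{i-1})\bigr)-x.$$
> Stop at the first index $n$ with $n=N$ or $\|s_n\|>\mu\Delta$. Return $p^*=\alpha s_n$, where $\alpha=\Delta/\max\{\Delta,\|s_n\|\}$.

Algorithm 1 is understood to stop if it reaches a stationary point.

**Proposition 2.3.** *Suppose Assumption 2.1 holds and $\|H_k\|=O(k^t)$ for some $t\in[0,1]$. Suppose there is $\kappa_p>0$ such that, for all $k$,*

$$m_k(0)-m_k(p_k)\ge\kappa_p\,\pi(x_k,1)\min\left\{\Delta_k,\frac{\pi(x_k,1)}{1+\|H_k\|}\right\}.\tag{4}$$

*Then $\liminf_k\pi(x_k,1)=0$. If $t<1$, an iterate with $\pi(x_k,1)<\epsilon$ is found within $O(\epsilon^{-2/(1-t)})$ iterations. This bound depends on the subproblem solver only through $\kappa_p$.*

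*Proof.* See [DPR25, Theorems 3.4 and 3.14, Corollary 3.15]. The convergence statement originates in [BK23, BK25]. ∎

## 3. Model Decrease after the Projection

We reduce the analysis of PPG, in any dimension, to a problem about the lengths of its steps.

### 3.1. A Scalar Extremal Problem

For $\tau\in[0,1]$, let

$$K_N(\tau):=\{a\in\mathbb R^N_+\setminus\{0\}:\ a_{i+1}\le(1+\tau)a_i\text{ for }i<N\}.$$

Writing $S(a):=\sum_ia_i$, define

$$\Phi(a):=\frac{S(a)\bigl(\nu S(a)+(1-\nu)a_N\bigr)}{\|a\|^2},\qquad
\Theta_N(\tau,\mu):=\frac{\tau}{2+\tau}\max_{a\in K_N(\tau)}\Phi(a).\tag{5}$$

Put $w_i:=(1+\tau)^{i-N}$. For $b\ge0$, let $a(b)\in K_N(\tau)$ have entries $a_i(b):=\max\{b,w_i\}$. These sequences stay constant and then grow as fast as they are allowed to.

**Lemma 3.1.** *The maximum in (5) is attained at $a(b)$ for some $b\in[0,1]$. The function $\Theta_N(\tau,\mu)$ is nondecreasing in $N$ and $\mu$, and continuous and strictly increasing in $\tau$.*

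*Proof.* Let $a\in K_N(\tau)$. If $a_N\le S(a)/N$, the Cauchy–Schwarz inequality gives $\Phi(a)\le\nu N+1-\nu=\Phi(a(1))$.

Otherwise, normalize $a_N=1$. Then $a\ge w$ componentwise and $S(a)<N$, so $S(a(b))=S(a)$ for some $b\in[0,1]$. For every $i$,
$$(a_i(b)-b)(a_i-a_i(b))\ge0.$$
Summing gives $a(b)^\top(a-a(b))\ge0$. Hence $\|a(b)\|\le\|a\|$ and $\Phi(a(b))\ge\Phi(a)$.

Continuity in $\tau$ follows from this description. Strict monotonicity follows because $K_N(\tau)$ grows with $\tau$ and $\tau/(2+\tau)$ is strictly increasing. Monotonicity in $\mu$ follows from $S(a)\ge a_N$.

Finally, prepend to a maximizer $a(b)$ a copy of its first entry, which is its smallest. The result lies in $K_{N+1}(\tau)$. Neither $S(a)$ nor $S(a)/\|a\|^2$ decreases, and the last entry is unchanged. Thus $\Theta_{N+1}\ge\Theta_N$. ∎

### 3.2. Worst-Case Loss

Throughout this subsection we assume

$$\gamma\|H\|\le1,\qquad\gamma H\succeq-\tau I,\qquad\tau\in[0,1].\tag{6}$$

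We measure the steps $\delta_i:=s_i-s_{i-1}$ in the norm given by

$$A:=\frac{2I-\gamma H}{2+\tau},\qquad\text{which satisfies}\qquad\frac{I}{2+\tau}\preceq A\preceq I.$$

The first part of the next lemma is the usual descent inequality.

**Lemma 3.2.** *For $i\ge1$,*

$$D(s_i)-D(s_{i-1})\ge\frac{2+\tau}{2\gamma}\|\delta_i\|_A^2\ge\frac{\|\delta_i\|^2}{2\gamma},\qquad
\|\delta_{i+1}\|_A\le(1+\tau)\|\delta_i\|_A.$$

*Proof.* By Proposition 2.2,

$$-\delta_i/\gamma-g-Hs_{i-1}\in\partial h(x+s_i).\tag{7}$$

Apply the subgradient inequality at $x+s_{i-1}$ and expand the quadratic part of $m$. This gives
$$m(s_{i-1})-m(s_i)\ge\|\delta_i\|^2/\gamma-\tfrac12\delta_i^\top H\delta_i,$$
which is the first claim.

Let $M=I-\gamma H$, so that $A=(I+M)/(2+\tau)$. The spectrum of $M$ lies in $[0,1+\tau]$, where $t^2/(1+t)$ is increasing. Therefore $M^2\preceq(1+\tau)^2A$. Nonexpansiveness now gives
$$\|\delta_{i+1}\|_A\le\|\delta_{i+1}\|\le\|M\delta_i\|\le(1+\tau)\|\delta_i\|_A.\qquad∎$$

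The stopping test uses the Euclidean norm. The next lemma lets us pass to the $A$-norm without losing a constant.

**Lemma 3.3.** *If $s^\top Hs<0$, then for every $\delta\in\mathbb R^d$,*

$$-\gamma s^\top Hs\le\tau\|s\|_A^2,\qquad(-\gamma s^\top Hs)\,\frac{s^\top\delta}{\|s\|^2}\le\tau\|s\|_A\|\delta\|_A.$$

*Proof.* Normalize $\|s\|=1$ and put $y=\tau+\gamma s^\top Hs\in[0,\tau)$. Since $\tau\le1$,

$$-\gamma s^\top Hs=\tau-y\le\tau(1-y),\qquad\|s\|_A^2=1-\frac y{2+\tau}\ge1-y.$$

This proves the first inequality.

Convexity of $1/t$ on $[1/(2+\tau),1]$ gives $A^{-1}\preceq(3+\tau)I-(2+\tau)A$. Hence $s^\top A^{-1}s\le1+y$, and $s^\top\delta\le\sqrt{1+y}\,\|\delta\|_A$. The second inequality follows from
$$(1-y)\sqrt{1+y}\le\sqrt{1-y}\le\|s\|_A.\qquad∎$$

**Theorem 3.4.** *Under (6), the output of Algorithm 2 satisfies*

$$D(p^*)\ge\bigl(1-\Theta_N(\tau,\mu)\bigr)\,\alpha\,D(s_n).$$

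*Proof.* Write $s=s_n$. Convexity of $h$ gives

$$D(\alpha s)\ge\alpha D(s)+\tfrac12\alpha(1-\alpha)s^\top Hs.\tag{8}$$

Since $D(s)\ge0$, we may assume $\alpha<1$ and $s^\top Hs<0$. The algorithm did not stop at index $n-1$, so

$$\alpha=\frac\Delta{\|s\|}\ge\frac{\|s_{n-1}\|}{\mu\|s\|}\ge(1-\nu)\frac{s^\top s_{n-1}}{\|s\|^2}.$$

It follows that
$$1-\alpha\le\nu+(1-\nu)\frac{s^\top\delta_n}{\|s\|^2}.$$

Let $a_i=\|\delta_i\|_A$ for $i\le n$. Then $a\in K_n(\tau)$ by Lemma 3.2, and $\|s\|_A\le S(a)$. Using Lemmas 3.3, 3.1 and 3.2 in turn,

$$\begin{aligned}
(1-\alpha)(-\gamma s^\top Hs)&\le\tau S(a)\bigl(\nu S(a)+(1-\nu)a_n\bigr)\\
&\le(2+\tau)\Theta_N\|a\|^2\\
&\le2\gamma\,\Theta_ND(s).
\end{aligned}$$

Substituting into (8) finishes the proof. ∎

The bound is sharp for planar problems with linear constraints.

**Theorem 3.5.** *Let $N\ge2$, $\tau\in(0,1]$, $\mu\ge1$ and $\vartheta<\Theta_N(\tau,\mu)$. There is a subproblem in $\mathbb R^2$, with $H=\operatorname{diag}(-1,0)$ and $h$ the indicator of a polyhedron $C$ with nonempty interior, on which Algorithm 2 with $\gamma=\tau$ satisfies*

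$$\max_{i<N}\|s_i\|<\mu\Delta,\qquad\Delta<\|s_N\|,\qquad D(p^*)<(1-\vartheta)\,\alpha\,D(s_N).$$

*Proof.* Let $a=a(b)$ attain the maximum in (5). Put $t_0=0$ and $t_i=a_1+\dots+a_i$.

We first realize these steps on the line. Let $\psi$ be continuous and piecewise affine, with $\psi(0)=0$ and slope
$$v_i=t_{i-1}-a_i/\tau\quad\text{on }[t_{i-1},t_i].$$
Extend its first and last pieces to all of $\mathbb R$. The function $\psi$ is Lipschitz, and it is convex because
$$\tau(v_{i+1}-v_i)=(1+\tau)a_i-a_{i+1}\ge0.$$
Since $(1+\tau)t_{i-1}-t_i=\tau v_i\in\tau\partial\psi(t_i)$, we have $t_i=\operatorname{Prox}_{\tau\psi}((1+\tau)t_{i-1})$. Moreover,

$$\tfrac12t_N^2-\psi(t_N)=\sum_i\left(t_{i-1}a_i+\tfrac12a_i^2-v_ia_i\right)=\frac{2+\tau}{2\tau}\|a\|^2.\tag{9}$$

We now lift this example so that (8) becomes an equality. For $\varepsilon>0$, take

$$C=\{(t,z):z\ge\varepsilon\psi(t)\},\qquad x=0,\qquad g=(0,1/\varepsilon).$$

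We claim that, for small $\varepsilon$, the first $N$ proximal gradient iterates have the form $s_i=(t_i^\varepsilon,\varepsilon\psi(t_i^\varepsilon))$, with $t_i^\varepsilon\to t_i$ as $\varepsilon\to0$.

Suppose this holds at index $i-1$, and write $t=t_{i-1}^\varepsilon$. For small $\varepsilon$, the point $((1+\tau)t,\ \varepsilon\psi(t)-\tau/\varepsilon)$ lies outside $C$. Its projection is therefore a boundary point $(t',\varepsilon\psi(t'))$. The normal cone there is generated by the vectors $(\varepsilon v,-1)$ with $v\in\partial\psi(t')$. Thus, for one such $v$,

$$(1+\tau)t-t'=\tau v+\varepsilon^2\bigl(\psi(t')-\psi(t)\bigr)v.$$

The last term is $O(\varepsilon^2|t'-t|)$, so $t'$ stays bounded. Consequently
$$t'=\operatorname{Prox}_{\tau\psi}\bigl((1+\tau)t+O(\varepsilon^2)\bigr)\to t_i,$$
which proves the claim.

Now $D(s_N)$ tends to the quantity in (9). Since $h$ vanishes on the segment $[0,s_N]$, equality holds in (8). For fixed $\alpha\in(0,1)$ we obtain

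$$\frac{D(\alpha s_N)}{\alpha D(s_N)}\longrightarrow1-\frac\tau{2+\tau}\,\frac{(1-\alpha)t_N^2}{\|a\|^2}.$$

At $\alpha=t_{N-1}/(\mu t_N)$, the right side equals $1-\Theta_N$. Choose $\alpha$ slightly larger, then choose $\varepsilon$ small, and set $\Delta=\alpha\|s_N\|$. Since $\|s_i\|\to t_i$, all three asserted inequalities hold. ∎

## 4. Stepsize Threshold for Global Convergence

### 4.1. Sufficient Decrease

To obtain a decrease constant independent of $N$, we compare many short steps with one long step.

**Lemma 4.1.** *Suppose (6) holds, $j\ge1$, and $T:=j\gamma$ satisfies $T\|H\|\le1$. Then*
$$D(s_j)\ge T\pi(x,T)^2/18.$$

*Proof.* Define $V\ge0$ by $D(s_j)=TV^2/2$. Lemma 3.2 gives $\sum_{i\le j}\|\delta_i\|^2\le j\gamma^2V^2$. Thus all of $s_0,\dots,s_j$ have norm at most $TV$, and we can fix $i\le j$ with $\|\delta_i\|\le\gamma V$.

Consider the convex function $\varphi(p)=g^\top p+h(x+p)-h(x)$. By (7), the vector $\xi=-\delta_i/\gamma-Hs_{i-1}$ belongs to $\partial\varphi(s_i)$, and $\|\xi\|\le2V$. Also,
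$$\varphi(s_i)=-D(s_i)-\tfrac12s_i^\top Hs_i\ge-TV^2.$$

Let $z=\operatorname{Prox}_{Th}(x-Tg)-x$ and $\pi_T=\pi(x,T)=\|z\|/T$. Since $-z/T\in\partial\varphi(z)$ and $\varphi(0)=0$,

$$-T\pi_T^2\ge\varphi(z)\ge\varphi(s_i)+\xi^\top(z-s_i)\ge-TV^2-2V(T\pi_T+TV).$$

Hence $(\pi_T-3V)(\pi_T+V)\le0$, so $\pi_T\le3V$. ∎

**Theorem 4.2.** *Suppose (6) holds and $\Theta_N(\tau,\mu)<1$. Let $L>0$ satisfy $\|H\|\le L\le1/\gamma$, and put $\bar\pi=\pi(x,1/L)$. Then*

$$D(p^*)\ge\frac{1-\Theta_N(\tau,\mu)}{72\mu}\ \bar\pi\,\min\left\{\Delta,\ N\gamma\bar\pi,\ \frac{\bar\pi}L\right\}.$$

*Proof.* By Theorem 3.4, it suffices to bound $\alpha D(s_n)$ from below. Let $j=\min\{n,\lfloor1/(\gamma L)\rfloor\}$ and $T=j\gamma\le1/L$. Lemmas 3.2 and 4.1, with Proposition 2.2, give
$$D(s_n)\ge T\bar\pi^2/18.$$

Suppose first that $n\gamma L\le1$, so $T=n\gamma$. Lemma 3.2 also gives $D(s_n)\ge\|s_n\|^2/(2T)$. Taking the geometric mean of the two bounds yields $D(s_n)\ge\bar\pi\|s_n\|/6$. If $\alpha<1$, this gives $\alpha D(s_n)\ge\bar\pi\Delta/6$. If $\alpha=1$, then $n=N$ and $D(s_n)\ge N\gamma\bar\pi^2/18$.

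Suppose instead that $n\gamma L>1$. Then $T\ge1/(2L)$, so $D(s_n)\ge\bar\pi^2/(36L)$. Also $D(s_n)\ge L\|\delta_n\|^2/2$, and the geometric mean gives $D(s_n)\ge\bar\pi\|\delta_n\|/9$. Since $\alpha\ge\Delta/(\mu\Delta+\|\delta_n\|)$,

$$\alpha D(s_n)\ge\min\left\{\frac{\bar\pi^2}{72\mu L},\ \frac{\bar\pi\Delta}{18}\right\}.\qquad∎$$

Only negative curvature enters $\Theta_N$. For convex models we may take $\tau=0$, and the stepsize $1/L$ works for every $N$.

**Remark 4.3.** A factor of order $1/\mu$ is necessary. Take $x=0$, $H=0$, $g=(-1,-\varepsilon)$, $\gamma=\Delta=1$ and $N>\mu/\varepsilon$, and let $h$ be the indicator of $\{p_1\le1\}$. Then $s_i=(1,i\varepsilon)$ and $\pi(x,1)\ge1$, but $D(p^*)\le1/\mu+\varepsilon$.

For $\mu>1$, this example also shows that the constant in [DPR25, Theorem 4.2] needs a correction. The last step of its proof computes $\alpha$ from the first inner iterate instead of the last. We do not use that theorem.

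### 4.2. Convergence and Nonconvergence

We now come to the main result. The counterexample prescribes data along a sequence and then interpolates, a technique familiar from lower complexity bounds such as [CGT10].

**Theorem 4.4.** *Fix $N\ge1$, $\mu\ge1$ and $\tau\in(0,1]$. Run Algorithm 1 with steps from Algorithm 2, using the stepsizes*
$$\gamma_k=\tau/\max\{1,\|H_k\|\}.$$

*(i) If $\Theta_N(\tau,\mu)<1$, then (4) holds with*
$$\kappa_p=\frac{(1-\Theta_N(\tau,\mu))\min\{1,N\tau\}}{72\mu}.$$
*Hence the conclusions of Proposition 2.3 hold under its assumptions on $F$ and $H_k$.*

*(ii) If $\Theta_N(\tau,\mu)>1$ and $\gamma_{\rm inc}\gamma_{\rm dec}=1$, there are a problem satisfying Assumption 2.1 and initial data $x_0,\Delta_0$ for which*
$$\inf_k\pi(x_k,1)>0.$$
*In this problem, $f$ and each of its derivatives are bounded, $h$ is the indicator of a polyhedron, and $H_k=\nabla^2f(x_k)$ has norm one. Every inner iterate $s_i$, $i\ge1$, and every step $p_k$ has model value strictly below $m_k(0)$.*

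*Proof.* For (i), apply Theorem 4.2 with $L=\max\{1,\|H_k\|\}$ and use $\pi(x_k,1/L)\ge\pi(x_k,1)$.

For (ii), note that $N\ge2$, because $\Theta_1=\tau/(2+\tau)$. We use many copies of the planar example. At each successful iteration, one copy takes an ascent step while the others move a little way back toward their starting point. One extra coordinate makes the total predicted decreases positive and summable.

**Step 1 (the planar block).** Apply Theorem 3.5 with $\vartheta=1$. Let $\alpha_1$ be the resulting scaling factor, and write $Q(p)=g^\top p+\frac12p^\top Hp$. Then

$$\max_{i<N}\|s_i\|<\mu\alpha_1\|s_N\|,\qquad Q(\alpha_1s_N)>0.$$

With $g$ and $H$ fixed, the iterates depend continuously on $x$. We may therefore move $x$ to a point $\bar x\in\operatorname{int}C$ while keeping both inequalities. Write $s=s_N$ for the resulting last iterate.

The function $t\mapsto Q(ts)/t$ is affine. It is positive at $\alpha_1$ and, by Lemma 3.2, negative at $1$. Choose $\alpha\in(\alpha_1,1)$ just below its zero, with $\alpha\ne(N-1)/N$. Then
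$$\zeta^2:=\tau NQ(\alpha s)/\alpha$$
is positive and can be made so small that

$$\max_{i<N}\|s_i\|^2+\zeta^2<\mu^2\alpha^2\|s\|^2.\tag{10}$$

Choose an integer $K$ so large that $\bar x-s/K\in C$ and $\|s\|^2/K<\zeta^2$. Put

$$r=\sqrt{\zeta^2-\|s\|^2/K},\qquad\bar\Delta=\alpha\sqrt{\|s\|^2+\zeta^2},\qquad y_j=\bar x+\frac jK\alpha s\quad(0\le j\le K).$$

**Step 2 (the models).** Let $h$ be the indicator of $C^{K+1}\times\mathbb R$. For $k\ge0$, let $X_k$ have planar blocks $y_{(l-k)\bmod(K+1)}$, $l=0,\dots,K$, and last coordinate $k\alpha r$.

Write $R_i(\lambda)=\sum_{j=0}^{i-1}(1-\lambda)^j$, and let $\lambda_k\in[-\tau,\tau]$ be numbers to be chosen in Step 3. At $X_k$ we prescribe a gradient and a block diagonal Hessian as follows.

| Block | Gradient | Hessian | Displacement after $i\le N$ inner iterations |
|---|---|---|---|
| the block at $y_0$ | $g$ | $H$ | $s_i$ |
| each block at $y_j$, $j\ge1$ | $s/(\tau NK)$ | $0$ | $-is/(NK)$ |
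| last coordinate | $-r/(\tau R_N(\lambda_k))$ | $\lambda_k/\tau$ | $rR_i(\lambda_k)/R_N(\lambda_k)$ |

The full Hessian has norm one, so the stepsize is $\tau$. The iteration separates over the blocks, which gives the last column. In the second row the projection onto $C$ has no effect, because those iterates lie on the segment $[\bar x-s/K,\ \bar x+s]\subseteq C$.

Let $\hat s_i$ denote the full displacement. Then
$$\|\hat s_i\|^2\le\|s_i\|^2+\zeta^2,$$
with equality at $i=N$. By (10), PPG performs all $N$ iterations whenever the radius is at least $\bar\Delta$.

At radius $\bar\Delta$, its scaling factor is $\alpha$. The block at $y_0$ moves to $y_K$, and each other block moves from $y_j$ to $y_{j-1}$. The trial point is therefore $X_{k+1}$.

At radius $\gamma_{\rm inc}\bar\Delta$, the trial point is
$$Y_k=X_k+\beta\hat s_N,\qquad\beta=\min\{1,\gamma_{\rm inc}\alpha\}>\alpha.$$

**Step 3 (the predicted decreases).** Let $\omega(\lambda)=1/R_N(\lambda)-\alpha\lambda/2$. The decrease predicted at radius $\bar\Delta$ is

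$$P_k=-Q(\alpha s)+\frac{\alpha\|s\|^2}{\tau NK}+\frac{\alpha r^2}\tau\omega(\lambda_k)
=\frac{\alpha r^2}\tau\bigl(\omega(\lambda_k)-\omega(0)\bigr).$$

Since
$$\omega'(0)=\tfrac12\left(\frac{N-1}N-\alpha\right)\ne0,$$
we can take $\lambda_k=2^{-k}\lambda_0$, with $\lambda_0$ small and of the sign of $\omega'(0)$. Then $P_k>0$ and $\sum_kP_k<\infty$.

By Lemma 3.2, the model decrease is positive at each $\hat s_i$, $i\ge1$. The decrease at $t\hat s_N$, divided by $t$, is affine in $t\in(0,1]$. It is positive at $t=\alpha$ and at $t=1$, so it is also positive at $t=\beta$.

**Step 4 (the objective).** The points $X_k$ and $Y_k$ are uniformly separated. Within either sequence, the last coordinates differ by at least $\alpha r$. Between the sequences, each $Y_k$ has a block $\bar x+\beta s$, at distance at least $(\beta-\alpha)\|s\|$ from every $y_j$.

Choose a smooth compactly supported function $\Psi$, equal to one near zero, whose translates to these points have disjoint supports. Put $f_k=\sum_{j\ge k}P_j$. Let $q_k$ be the quadratic with value $f_k$ and the prescribed gradient and Hessian at $X_k$. Define

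$$f(x)=\sum_{k\ge0}\bigl(\Psi(x-X_k)\,q_k(x)+\Psi(x-Y_k)\,f_k\bigr).$$

The prescribed data are bounded, so $f$ and each of its derivatives are bounded.

Start from $x_0=X_0$ and $\Delta_0=\bar\Delta$. At $X_k$ with radius $\bar\Delta$, the acceptance ratio is one. The method moves to $X_{k+1}$ with radius $\gamma_{\rm inc}\bar\Delta$. The next trial point $Y_{k+1}$ has ratio zero, so it is rejected and the radius returns to $\bar\Delta$.

This pattern repeats forever. From the last coordinate,
$$\pi(X_k,1)\ge\frac r{\tau R_N(\lambda_k)}\ge2^{-N}r.\qquad∎$$

In particular, the test used in the implementation of [DPR25] would never reduce the stepsize in this example.

### 4.3. Size of the Threshold

When $\Theta_N(1,\mu)\ge1$, let $\tau_N(\mu)\in(0,1]$ be the unique solution of $\Theta_N(\tau,\mu)=1$. We will use the inequality

$$(u^\top a)(v^\top a)\le\tfrac12\bigl(u^\top v+\|u\|\|v\|\bigr)\|a\|^2,\tag{11}$$

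obtained from the largest eigenvalue of $uv^\top+vu^\top$.

**Example 4.5.** Consider the standard stepsize, $\tau=1$. For $\mu=1$, the sign of $\Theta_N-1$ is the sign of
$$\max_{b\in[0,1]}\sum_i\bigl(a_i(b)-3a_i(b)^2\bigr).$$
Each term is maximized by $b=1/6$. For $N\ge3$, the sum is then $(N-3)/12-35/16$. Thus the standard stepsize lies below the threshold for $N\le29$ and above it for $N\ge30$.

For $\mu=2$, the value used in [DPR25], it lies below the threshold only for $N\le4$. Indeed, (11) with $u=\mathbf 1$ and $v=(\frac12,\dots,\frac12,1)$ gives $\Phi<3$ for $N=4$, whereas $\Phi(3,3,3,3,4)=40/13>3$.

For $\mu=2$ and $N=15$, the same bound and the choice $a=\mathbf 1$ give $8\le\max\Phi<8.11$. Hence
$$0.281<\tau_{15}(2)<0.286.$$
For comparison, the proof of [DPR25, Lemma 4.3] requires $\gamma\|H\|<1/225$ at this value of $N$.

**Lemma 4.6.** *Let $\tau\in(0,1]$ and $\chi:=\tau+N\tau(\tau^2+4\nu)/8$.*

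*(i) If $\chi<1$, then $\Theta_N(\tau,\mu)\le\sqrt\chi$.*

*(ii) If $(N-1)\tau(\tau^2+4\nu)>4(2+\tau)(1+\tau)^2$, then $\Theta_N(\tau,\mu)>1$.*

*Proof.* Put $q=1/(1+\tau)$. Summing geometric series gives

$$\frac{S(w)}{\|w\|^2}=\frac{1+q}{1+q^N}\le2,\qquad
\frac1{\|w\|^2}=1-q^2+\frac{q^{2N}}{\|w\|^2}\le2\tau+\frac1N.$$

(i) Every $a\in K_N(\tau)$ satisfies $a\ge a_Nw$. Therefore
$$\nu S(a)+(1-\nu)a_N\le v^\top a,\qquad v:=\nu\mathbf 1+w/\|w\|^2.$$
With $B=\nu N+2$, the preceding estimates give $\mathbf 1^\top v\le B$ and $N\|v\|^2\le B^2+2\tau N$. By (11),

$$\Theta_N\le\theta:=\frac\tau4\left(B+\sqrt{B^2+2\tau N}\right).$$

This number satisfies $8\theta^2=4\tau B\theta+N\tau^3$, and $4\tau B+N\tau^3=8\chi$. If $\chi<1$, it follows first that $\theta<1$, and then that $\theta^2\le\chi$.

(ii) For $b>0$, the vector $a=a(b)$ satisfies

$$S(a)\ge Nb,\qquad\nu S(a)+(1-\nu)a_N\ge1+\nu(N-1)b,\qquad\|a\|^2\le Nb^2+\frac{(1+\tau)^2}{\tau(2+\tau)}.$$

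Set $c=2+\tau-\tau\nu(N-1)$. Then $\Theta_N>1$ as soon as

$$\tau Nb-cNb^2>(1+\tau)^2/\tau.$$

If $c\le0$, this holds for large $b$. Otherwise take $b=\tau/(2c)$. The condition becomes $N\tau^3>4c(1+\tau)^2$, which follows from the hypothesis. ∎

**Corollary 4.7.** *The threshold $\tau_N(\mu)$ exists for all $N\ge30$ and satisfies (3) uniformly in $\mu\ge1$. In particular,*

$$\tau_N(1)\sim2N^{-1/3},\qquad\tau_N(\mu)\sim\frac{2\mu}{(\mu-1)N}\quad\text{for fixed }\mu>1.$$

*Moreover, for every $N\ge1$, the method in Theorem 4.4 satisfies (4) with $\kappa_p=1/(1152\mu)$ if $\tau=1/(2N)$, or if $\mu=1$ and $\tau=1/(2N^{1/3})$.*

*Proof.* Existence follows from Example 4.5 and Lemma 3.1. At $\tau=\tau_N$, neither hypothesis of Lemma 4.6 can hold, so

$$8(1-\tau_N)\le N\tau_N(\tau_N^2+4\nu)\le\frac{4N}{N-1}(2+\tau_N)(1+\tau_N)^2.$$

The upper bound gives $\tau_N^3\le48/(N-1)$, and (3) follows.

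For both explicit choices of $\tau$, we have $\chi\le49/64$ and $N\tau\ge1/2$. Hence $\Theta_N\le7/8$, and Theorem 4.4(i) gives the stated constant. ∎

Thus, for fixed $\mu>1$, the largest safe value of $N\gamma\|H\|$ stays bounded as $N$ grows. For $\mu=1$ it grows like $2N^{2/3}$.

**Remark 4.8.** The classical safeguard of comparing with a Cauchy step [CGT00] removes the restriction. Suppose PPG returns whichever of $p^*$ and the projection of $s_1$ onto the ball has the lower model value. Since $\Theta_1\le1/3$, Theorem 4.4(i) with $N=1$ gives (4) for this variant with $\tau=1$ and any inner budget. Theorem 4.4(ii) shows that comparing only with the zero step is not enough.

## 5. $\ell_1$-Regularized Problems

The polyhedron in Theorem 3.5 was designed for the purpose. We now show that the same behavior occurs for the regularizer used in the experiments of [DPR25].

**Example 5.1.** Take $h=\|\cdot\|_1$, $N=15$, $\mu=2$, $\Delta=0.7$ and

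$$x=(-1,0),\qquad g=\left(\tfrac56,-\tfrac12\right),\qquad H=-\frac23\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The initial stepsize $2\|g\|/(3\|Hg\|)$ proposed in [DPR25] equals $1$. For $p_1\le1$ and $p_2\ge0$,

$$m(p)-m(0)=\tfrac23p_2(1-p_1)-\tfrac16(p_1+p_2).$$

The iterates follow an L-shaped valley. They are $s_i=(i/6,0)$ for $i\le5$, followed by $s_{6+j}=(1,(1+3j)/18)$. The loop stops at $s_{12}=(1,19/18)$, where $\alpha<1/2$. Therefore

$$m(p^*)-m(0)=\alpha\left(\frac{19}{27}(1-\alpha)-\frac{37}{108}\right)>0.$$

Adding a third variable produces the final acceleration seen in the sequences $a(b)$.

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. If $\tau\in(0,1]$, $\mu\ge1$ and*
$$N\tau(\tau^2+4\nu)\ge C_0,$$
*then there is a subproblem in $\mathbb R^3$, with $h=\|\cdot\|_1$ and $\|H\|=\tau$, on which Algorithm 2 with $\gamma=1$ gives $m(p^*)>m(0)$.*

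*Proof.* Put $\sigma=\tau/\sqrt2$, $J=\lfloor N/3\rfloor$ and $\varepsilon=1/J$. For a sufficiently large absolute constant $C_0$,

$$\varepsilon\le\frac\sigma{300},\qquad\varepsilon<\frac\sigma6\max\left\{\nu,\frac{\sigma^2}{300}\right\}.\tag{12}$$

Take

$$x=(-1,0,0),\qquad g=(1-\varepsilon,\ \sigma-\varepsilon-1,\ \sigma-1),\qquad H=-\sigma\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$

On the set $\{p\ge0:\ p_1\le1,\ p_2\le2\}$, which contains all the iterates used below,

$$m(p)-m(0)=Q(p):=\sigma p_2(1-p_1)+\sigma p_3(1-p_2)-\varepsilon(p_1+p_2).$$

On this set, soft thresholding gives the iteration

$$\begin{aligned}
p_1^+&=\min\{1,\ p_1+\varepsilon+\sigma p_2\},\\
p_2^+&=\max\{0,\ p_2+\varepsilon-\sigma(1-p_1)+\sigma p_3\},\\
p_3^+&=\max\{0,\ p_3-\sigma(1-p_2)\}.
\end{aligned}$$

This map preserves the componentwise order and $s_1\ge0$, so all coordinates are nondecreasing along the iteration.

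During the first $J$ steps, $p_2\le1$ and $p_3=0$. From step $J$ onward, $p_1=1$ and $e:=p_2-1$ grows by at least $\varepsilon$ per step. The first index $i\ge J$ with $e\ge0$ is at most $2J$, and there $e\le\varepsilon$ and $p_3=0$. From that index onward,
$$e^+-p_3^+=(1-\sigma)(e-p_3)+\varepsilon.$$
Hence $0\le e-p_3\le\varepsilon/\sigma$, and therefore

$$p_3\le e,\qquad\sigma e\le e^+-e\le\sigma e+\varepsilon.\tag{13}$$

Let $n-1$ be the first index with $e\ge\sigma/100$. Then $n\le3J\le N$. Since $(1+\sigma)^2<3$, (12) and (13) give

$$e_n\le\sigma/25,\qquad e_n-e_{n-1}\ge\sigma^2/100,\qquad\|s_n\|^2\le3.$$

Set $\Delta=\|s_{n-1}\|/\mu$, so that PPG stops at index $n$. We have

$$1-\frac{\|s_{n-1}\|}{\|s_n\|}\ge\frac{\|s_n\|^2-\|s_{n-1}\|^2}{2\|s_n\|^2}\ge\frac{e_n-e_{n-1}}3\ge\frac{\sigma^2}{300}.$$

Thus $1-\alpha\ge\max\{\nu,\sigma^2/300\}$. Writing $p=s_n$ and using (12) and (13),

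$$\begin{aligned}
\frac{Q(\alpha p)}\alpha&=Q(p)+\sigma(1-\alpha)p_2(p_1+p_3)\\
&\ge-\frac{\sigma^3}{625}-3\varepsilon+\sigma(1-\alpha)\\
&\ge\frac\sigma2(1-\alpha)-3\varepsilon>0.\qquad∎
\end{aligned}$$

## 6. Conclusion and Future Work

One explicit quantity, $\Theta_N(\tau,\mu)$, gives both the worst-case loss from the projection in PPG and the stepsize threshold for convergence of the outer method. The threshold has order $N^{-1}$ when the inner iteration may leave the trust region by a fixed factor, and order $N^{-1/3}$ when it stops at the first exit.

Two cases of the convergence question remain open. When $\Theta_N=1$, the projected step never increases the model, but we have not determined whether the outer method always converges. Our counterexample also assumes $\gamma_{\rm inc}\gamma_{\rm dec}=1$, which includes doubling and halving but not every radius update. It would also be useful to find the best constant in Theorem 5.2.

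## References

[ABO22] A. Y. Aravkin, R. Baraldi and D. Orban. A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. *SIAM J. Optim.* 32, 2022.

[Bec17] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[BK23] R. J. Baraldi and D. P. Kouri. A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. *Math. Program.* 201, 2023.

[BK25] R. J. Baraldi and D. P. Kouri. Efficient proximal subproblem solvers for a nonsmooth trust-region method. *Comput. Optim. Appl.* 90, 2025.

[CGT00] A. R. Conn, N. I. M. Gould and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[CGT10] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[DPR25] M. N. Dao, H. M. Phan and L. Roberts. Projected proximal gradient trust-region algorithm for nonsmooth optimization. arXiv:2501.04889, version of January 2025.

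[KSD10] D. Kim, S. Sra and I. S. Dhillon. A scalable trust-region algorithm with application to mixed-norm regression. *Proc. ICML*, 2010.

[OM21] W. Ouyang and A. Milzarek. A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2106.09340, 2021.

[WZX26] Y. Wei, Z. Zhu and Y. Xia. A same-radius guarantee for projected gradient descent in convex optimization. arXiv:2612.29890, 2026.

[Yua00] Y. Yuan. On the truncated conjugate gradient method. *Math. Program.* 87, 2000.
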